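\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\bmin}{\underline\beta}
\newcommand{\bmax}{\overline\beta}

\title{\bf A parity criterion for exact elimination of an SI vector population in uncertain time-varying epidemiological models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For compartmental models with one SI vector population, we ask when the proportion of infective vectors can be replaced exactly by a continuous function of time and of the host state. This is possible for every choice of bounded time-varying rates (with vector mortality bounded away from zero) if and only if every walk from a susceptible to an infective class of the host diagram has odd length. No separation of time scales is needed. The graph of the function attracts all solutions exponentially and depends monotonically on the transmission rates, which yields interval estimates when these are uncertain. For the SIR-SI model with transmission rates bounded away from zero, every solution is exponentially asymptotic to a solution of a planar SIR model, and guaranteed bounds on the susceptibles follow from one simultaneous measurement of the host and vector prevalences.
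\end{abstract}

\section{Introduction}

Dengue, Zika and chikungunya circulate between two populations, and usually only one of them is monitored. Human cases are recorded routinely, while the proportion of infective mosquitoes is rarely known. Whoever fits, forecasts or estimates such an epidemic must decide whether this proportion is a separate unknown, or whether it can be deduced from the state of the hosts.

The basic description is the SIR-SI model \cite{Dietz,EV}, see \eqref{SII} below. Aronna and Bliman \cite{AB} considered it with uncertain seasonal transmission rates, and constructed {\em interval observers} \cite{Gouze} for its three state variables from a continuous record of the incidence. Their guaranteed convergence rate increases during outbreaks. Between outbreaks it falls to the host mortality rate, which corresponds to decades.

Another common approach removes the vectors by setting their equation at equilibrium. This has been justified as an approximation when the vectors evolve much faster than the hosts \cite{Souza,Rocha,GR}, and a recent general reduction scheme also rests on separated time scales \cite{HSK}. The approximation breaks down when the time scales are comparable \cite{GR}. With the dengue parameters of \cite{AB}, a vector in fact lives more than five times as long as a host stays infective.

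We show here that an {\em exact} elimination needs no such separation. For a single SI vector population, its existence for all time-varying rates is decided by a parity condition on the host diagram. The condition holds for SIR and SIS hosts, for several such groups bitten by the same vectors, and for successive infections as in dengue. It fails for SEIR and SIRS hosts. When it holds, the vector prevalence is asymptotically a function of the present host state. This function involves the past of the rates, but not the past of the epidemic. For the SIR-SI model with transmission rates bounded away from zero, it can be inverted to estimate the stock of susceptibles, with a conditioning that does not deteriorate at low prevalence.

The starting point is the positive linear error system of \cite{AB}. If the output injection is dropped and time is reversed, the errors again obey a positive linear system, with other signs. Time reversal is the classical tool for {\em competitive systems} \cite{H1}, and competitivity was used in \cite{EV,LM} to prove global stability for constant rates. It is known that limit sets of such systems lie on Lipschitz hypersurfaces \cite{H1}. For competing species, attracting hypersurfaces called carrying simplices exist without a spectral gap condition \cite{H3,Baigent}, also in time-varying environments \cite{SW}. Our construction uses Wa\.zewski's shooting argument \cite{Waz}. To our knowledge, the single attracting graph over the whole host space, the necessary and sufficient condition, and the estimates below are new.

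The problem is stated in Section \ref{se2}, and the assumptions in Section \ref{se3}. The general results (Theorems \ref{th1}--\ref{th3}) are given in Section \ref{se4}. Section \ref{se5} treats the SIR-SI model. A numerical example and concluding remarks follow in Sections \ref{se6} and \ref{se7}. The longer proofs are in the Appendix.

\section{Statement of the problem}\label{se2}

With $S_h,I_h$ the proportions of susceptible and infective hosts and $I_v$ that of infective vectors, the SIR-SI model is
\begin{subequations}\label{SII}
\begin{align}
\dot S_h&=\mu_h(1-S_h)-\beta_{vh}(t)S_hI_v,\\
\dot I_h&=\beta_{vh}(t)S_hI_v-(\mu_h+\gamma)I_h,\\
\dot I_v&=\beta_{hv}(t)(1-I_v)I_h-\mu_vI_v.
\end{align}
\end{subequations}
Here $\mu_h,\mu_v$ are the birth and death rates, $\gamma$ is the recovery rate, and $\beta_{vh},\beta_{hv}$ are the transmission rates. The recovered hosts form the proportion $R_h=1-S_h-I_h$.

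More generally, let the hosts be divided into $n$ classes. Their proportions form a point $x$ of the simplex $\Delta=\{x\geq0:\sum x_k=1\}$, and $v\in[0,1]$ denotes the proportion of infective vectors. The {\em host diagram} is a finite set of arcs $a:k\to l$ between distinct classes. An arc is either an {\em infection arc} ($\chi_a=1$) or {\em spontaneous} ($\chi_a=0$). The tails of the infection arcs form the set $\cS$ of susceptible classes, and a set $\cI$ of infective classes is given. The model is
\begin{subequations}\label{GEN}
\begin{align}
\dot x&=\mu_h(\pi-x)+\sum_{a:k\to l}\theta_a(t)\,x_k\,v^{\chi_a}(\mathbf e_l-\mathbf e_k),\\
\dot v&=(1-v)\sum_{l\in\cI}b_l(t)x_l-\mu_v(t)v,
\end{align}
\end{subequations}
where $\mu_h\geq0$, $\pi\in\Delta$ is the distribution of the newborns, and $(\mathbf e_k)$ is the canonical basis. The set $\Delta\times[0,1]$ is forward invariant, and solutions of \eqref{SII} and \eqref{GEN} are always taken in it. The {\em transmission rates} are the $b_l$ and the $\theta_a$ of the infection arcs.

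We call {\em elimination law} a continuous function $\Phi:\mathbb R\times\Delta\to[0,1]$ such that any solution which satisfies $v(t)=\Phi(t,x(t))$ at some time does so at all later times. Along these solutions the hosts obey a closed equation.

{\em Our aim is to find the host diagrams for which an elimination law always exists, to show that it then governs all solutions, and to bound it when the transmission rates are uncertain.}

\section{Model assumptions and properties}\label{se3}

The rates $\theta_a,b_l,\mu_v$ are called {\em admissible} if they are measurable, bounded and nonnegative on $\mathbb R$, and $\inf\mu_v>0$. Rates given for $t\geq0$ may be continued in any admissible way. We write
\[
m(s,t)=\exp\Big(-\int_s^t\mu_v(\tau)\,d\tau\Big).
\]
A {\em walk} follows the arcs of the host diagram. It may repeat them, and it may have length zero. The parity condition is:
\begin{equation}\tag{P}\label{P}
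\text{every walk from $\cS$ to $\cI$ has odd length.}
\end{equation}
For instance, $S_1\to I_1\to S_2\to I_2\to R$ satisfies \eqref{P}. The walks $S\to E\to I$ and $S\to I\to R\to S\to I$ violate it.

Let $\cU$ be the set of classes that cannot be reached from $\cS$, and $\cC$ the set of classes that lie on a walk from $\cS$ to $\cI$. Notice that $\cI\subset\cU\cup\cC$.

\begin{lemma}[Signs of the classes]\label{le1}
Under \eqref{P}, there are signs $\sigma_k=\pm1$, $k\in\cC$, equal to $1$ on $\cS\cap\cC$ and to $-1$ on $\cI\cap\cC$, such that for every arc $k\to l$ with $l\in\cC$, either $k\in\cU$, or $k\in\cC$ and $\sigma_k=-\sigma_l$.\hfill$\square$
\end{lemma}

\noindent{\em Proof.} Let $k\in\cC$. Appending a fixed walk from $k$ to $\cI$ shows that all walks from $\cS$ to $k$ have the same parity. Put $\sigma_k=1$ if they are even and $\sigma_k=-1$ otherwise. The stated properties follow from \eqref{P} and the definitions.\hfill$\blacksquare$

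\medskip
We write $x\preceq\tilde x$ if $\sigma_kx_k\leq\sigma_k\tilde x_k$ on $\cC$ and $x_k=\tilde x_k$ on $\cU$. For \eqref{SII} this means $S_h\leq\tilde S_h$ and $I_h\geq\tilde I_h$.

Solutions may leave $\Delta\times[0,1]$ in backward time. We therefore define the {\em extended system} on $\mathbb R^{n+1}$. In the two sums of \eqref{GEN} and in the factor $1-v$, replace $x_k$ by $p(x_k)=\max\{x_k,0\}$ and $v$ by $q(v)=\min\{p(v),1\}$. Nothing changes on $\Delta\times[0,1]$. The new vector field is locally Lipschitz with linear growth, so its solutions exist on $\mathbb R$ and depend continuously on their data. Each of the sets $\{v\geq0\}$ and $\{v\leq1\}$ is forward invariant.

\begin{lemma}[Backward ordering of the solutions]\label{le2}
Assume \eqref{P}. Let $(x,v)$ and $(\tilde x,\tilde v)$ solve the extended system for two sets of admissible rates that differ only in the transmission rates, with
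\begin{equation}\label{ord}
\tilde\theta_a\geq\theta_a,\qquad\tilde b_l\leq b_l.
\end{equation}
If $x(t)\preceq\tilde x(t)$ and $v(t)\leq\tilde v(t)$, then the same holds at every time $s\leq t$, and
\begin{equation}\label{back}
\tilde v(t)-v(t)\leq m(s,t)\,\big(\tilde v(s)-v(s)\big).
\end{equation}
\hfill$\square$
\end{lemma}

The proof is in Appendix A.

\section{Elimination law: definition and monotonicity properties}\label{se4}

Given the host state, we select the only vector prevalence whose entire past is a proportion.

\begin{lemma}[Definition of the law]\label{le3}
Assume \eqref{P} and admissible rates. For every $(t,x)\in\mathbb R\times\mathbb R^n$ there is exactly one number $c=:\Phi(t,x)$ such that the solution of the extended system through $(x,c)$ at time $t$ satisfies $0\leq v(s)\leq1$ for all $s\leq t$. The function $\Phi$ is continuous, and its graph is invariant in both time directions. If $\tilde\Phi$ corresponds to rates as in Lemma \ref{le2}, then
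\begin{equation}\label{mono}
x\preceq\tilde x\quad\Longrightarrow\quad\tilde\Phi(t,\tilde x)\leq\Phi(t,x).
\end{equation}
\hfill$\square$
\end{lemma}

\noindent{\em Proof.} Consider the set of $c\in\mathbb R$ for which $v(s)<0$ for some $s\leq t$, and the set for which $v(s)>1$ for some $s\leq t$. Both are open and nonempty. They are disjoint, because $\{v<0\}$ and $\{v>1\}$ are backward invariant. Hence some $c$ belongs to neither.

Let $c,\tilde c$ be such numbers for $x\preceq\tilde x$ and the respective rates. If $\tilde c>c$, then \eqref{back} gives $\tilde c-c\leq m(s,t)$ for all $s\leq t$, which is impossible. This proves uniqueness and \eqref{mono}. The graph is invariant because $\{0\leq v\leq1\}$ is forward invariant. It is closed by continuous dependence, and a bounded function with closed graph is continuous.\hfill$\blacksquare$

\medskip
Solutions of the extended system that lie on the graph are called {\em graph solutions}. The value $\Phi(t,x)$ can be computed by bisection on $c$. Indeed, by \eqref{back}, any $c$ for which $v$ stays in $[0,1]$ on $[s,t]$ is within $m(s,t)$ of $\Phi(t,x)$.

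\begin{theorem}[Exact elimination of the vectors]\label{th1}
Assume \eqref{P}. For all admissible rates, the restriction of $\Phi$ to $\mathbb R\times\Delta$ is an elimination law. The function $\Phi(t,\cdot)$ depends only on the rates before time $t$, and it is periodic or constant in $t$ if they are. Every solution of \eqref{GEN} satisfies, for $s\leq t$,
\begin{equation}\label{attr}
|v(t)-\Phi(t,x(t))|\leq m(s,t)\,|v(s)-\Phi(s,x(s))|.
\end{equation}
\hfill$\square$
\end{theorem}

Letting $s\to-\infty$ shows that $v(t)=\Phi(t,x(t))$ {\em identically} along every solution that stays in $\Delta\times[0,1]$ for all $t\in\mathbb R$. For periodic rates, the global attractor of the period map therefore projects one-to-one into the host space, whatever subharmonic or chaotic regimes it contains.

As in \cite{AB}, suppose now that only admissible bounds on the transmission rates are known,
\begin{equation}\label{unc}
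\theta_a^-(t)\leq\theta_a(t)\leq\theta_a^+(t),\qquad b_l^-(t)\leq b_l(t)\leq b_l^+(t),
\end{equation}
the other rates being known. Let $\Phi^-$ be the law for the rates $(\theta^+,b^-)$, and $\Phi^+$ the law for $(\theta^-,b^+)$.

\begin{theorem}[Interval estimate of the vectors]\label{th2}
Assume \eqref{P} and admissible rates satisfying \eqref{unc}. Then $\Phi^-\leq\Phi\leq\Phi^+$. Along every solution, the distance $d(t)$ from $v(t)$ to the interval $[\Phi^-(t,x(t)),\Phi^+(t,x(t))]$ satisfies
\begin{equation}\label{dist}
d(t)\leq m(s,t)\,d(s),\qquad s\leq t.
\end{equation}
If $\theta_a^+\leq\kappa\theta_a^-$ and $b_l^+\leq\kappa b_l^-$ for a constant $\kappa\geq1$, then
\begin{equation}\label{width}
\Phi^+\leq\kappa\,\Phi^-.
\end{equation}
\hfill$\square$
\end{theorem}

Theorems \ref{th1} and \ref{th2} are proved in Appendix B. Each end of the interval is attained at all times by the graph solutions for the corresponding extreme rates. Inequality \eqref{width} shows that the uncertainty does not accumulate with time. It also shows that the uncertainties on the two directions of transmission do not multiply.

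The parity condition cannot be weakened. Nor can one add a latent vector class $E_v$. In that case $w=E_v+I_v$ and $v=I_v$ obey
\begin{equation}\label{SEI}
\dot w=\beta_{hv}(t)(1-w)I_h-\mu_v(t)w,\qquad\dot v=\eta(t)(w-v)-\mu_v(t)v,
\end{equation}
and an elimination law is defined as before, with values in $\{(w,v):0\leq v\leq w\leq1\}$.

\begin{theorem}[Necessity of the assumptions]\label{th3}
Fix $\mu_h\geq0$, $\pi\in\Delta$ and a period $T>0$.

(a) If \eqref{P} fails, there are smooth positive $T$-periodic rates $\theta_a,b_l,\mu_v$ for which \eqref{GEN} has no elimination law.

(b) For SIR hosts coupled to \eqref{SEI}, there are smooth positive $T$-periodic rates $\beta_{vh},\beta_{hv},\gamma,\eta,\mu_v$ for which no elimination law exists.\hfill$\square$
\end{theorem}

See Appendix C. The examples use strong variations of all the rates listed. They do not exclude elimination for particular rates, such as slowly varying ones.

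\begin{remark}[On directly transmitted diseases]\rm
The proof of Theorem \ref{th1} only uses that the factor $1-v$ is Lipschitz, nonincreasing, and zero at $v=1$. Replace it by such a function equal to $1$ on $[0,1/2]$. Then \eqref{SII}, with $(S_h,I_h,I_v)=(S,E,I/2)$, contains the seasonally forced SEIR model of a directly transmitted disease. That model thus also has an attracting invariant graph $I=2\Phi(t,S,E)$.\hfill$\square$
\end{remark}

\section{SIR-SI model: convergence properties}\label{se5}

Throughout this section we consider \eqref{SII} with positive constants $\mu_h,\gamma,\mu_v$ and measurable rates satisfying
\begin{equation}\label{pos}
0<\bmin\leq\beta_{vh}(t),\ \beta_{hv}(t)\leq\bmax.
\end{equation}
No relation between these parameters is assumed. By \eqref{mono}, $\Phi$ does not depend on $R_h$. On $D=\{S>0,\ I\geq0,\ S+I\leq1\}$, the host part of a graph solution obeys the SIR model
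\begin{equation}\label{RED}
\dot S=\mu_h(1-S)-\beta_{vh}(t)S\,\Phi(t,S,I),\qquad
\dot I=\beta_{vh}(t)S\,\Phi(t,S,I)-(\mu_h+\gamma)I.
\end{equation}

\begin{lemma}[Shape of the law]\label{le4}
Assume \eqref{pos}. Then $\Phi(t,S,0)=0$, and $\Phi(t,S,I)/I$ is nonincreasing in $I>0$. For each $s_0\in(0,1)$ there is $K>0$ such that, for all $t$, the function $\Phi(t,\cdot)$ is $K$-Lipschitz on $Q=[s_0,1]\times[0,1]$ for the $\ell^1$ norm, and satisfies on $Q$
\begin{subequations}
\begin{align}
\Phi(t,S,I)-\Phi(t,S,\tilde I)&\geq(I-\tilde I)/K&&\text{if }\tilde I\leq I,\label{slopeI}\\
\log\Phi(t,S,I)-\log\Phi(t,\tilde S,I)&\geq(\tilde S-S)/K&&\text{if }S\leq\tilde S,\ I>0.\label{slopeS}
\end{align}
\end{subequations}
The constant $K$ depends only on $s_0,\bmin,\bmax,\mu_v$ and an upper bound of $\mu_h+\gamma$.\hfill$\square$
\end{lemma}

The proof is in Appendix D. In particular \eqref{RED} is well posed in $D$, and its solutions are exactly the host parts of graph solutions there.

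Attraction to the graph would not by itself make \eqref{RED} a substitute for \eqref{SII}, since nearby solutions may separate. The next result, proved in Appendix E, shows that each solution follows a single graph solution forever. Put $C=2e^{\mu_v+\bmax}/(\mu_v\bmin)$.

\begin{theorem}[Convergence to the planar model]\label{th4}
Assume \eqref{pos}. For every solution of \eqref{SII} on $[0,\infty)$ there is a graph solution $(\hat S,\hat I,\hat v)$, whose host part enters $D$ in finite time and then solves \eqref{RED}, such that for all $t\geq1$
\begin{equation}\label{track}
|S_h-\hat S|\leq|I_h-\hat I|\leq Ce^{-\max\{\mu_h+\gamma,\,\mu_v\}(t-1)},\qquad|I_v-\hat v|\leq e^{-\mu_vt}.
\end{equation}
If $I_h(0)+I_v(0)>0$, then moreover, for $t\geq1$,
\begin{equation}\label{rel}
\frac{|I_h-\hat I|}{I_h}+\frac{|I_v-\hat v|}{I_v}\leq\rho(t),\qquad
\Big|1-\frac{\Phi(t,S_h,I_h)}{I_v}\Big|\leq\rho(t),
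\end{equation}
where
\begin{equation}\label{rho}
\rho(t):=\frac{(C+1)\,e^{-(\mu_h+\gamma+\mu_v)(t-1)}}{I_h(t)I_v(t)}
\leq\rho(1)\exp\Big(-2\int_1^t\sqrt{\beta_{vh}\beta_{hv}S_h(1-I_v)}\,d\tau\Big).
\end{equation}
\hfill$\square$
\end{theorem}

The error on the susceptibles is dominated by the error on the infectives, so the slow rate $\mu_h$ does not limit the convergence. Since $S_h$ and $1-I_v$ are eventually bounded below, the {\em relative} errors in \eqref{rel} vanish exponentially, even when the disease dies out.

We finally estimate the susceptibles. Suppose that $I_h(t)$ and $I_v(t)$ are measured at one time $t\geq1$, so that $\rho(t)$ is known. Define
\[
\Sigma(t)=\big\{S\in[s_0,1]:\ \Phi^-(t,S,I_h)\leq(1+\rho)I_v,\quad\Phi^+(t,S,I_h)\geq(1-\rho)I_v\big\}.
\]

\begin{theorem}[Interval estimate of the susceptibles]\label{th5}
Let the transmission rates of \eqref{SII} lie between known bounds that satisfy \eqref{pos} and whose ratios are at most $\kappa$. Assume $I_h(0)+I_v(0)>0$, $t\geq1$ and $S_h(t)\geq s_0$, where $s_0\in(0,1)$. Then $\Sigma(t)$ is an interval containing $S_h(t)$. If $\rho(t)<1$, its length is at most
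\[
K\log\Big(\kappa\,\frac{1+\rho(t)}{1-\rho(t)}\Big).
\]
\hfill$\square$
\end{theorem}

\noindent{\em Proof.} The set is an interval because $\Phi^\pm$ are nonincreasing in $S$. It contains $S_h(t)$ by \eqref{rel} and $\Phi^-\leq\Phi\leq\Phi^+$. If $S\leq\tilde S$ belong to it, then $\Phi^-(t,S,I_h)\leq(1+\rho)I_v$, while \eqref{width} gives $\kappa\Phi^-(t,\tilde S,I_h)\geq(1-\rho)I_v$. It remains to apply \eqref{slopeS} to $\Phi^-$.\hfill$\blacksquare$

\medskip
The asymptotic bound $K\log\kappa$ does not depend on the prevalence, and it vanishes without uncertainty. No outbreak is needed. The data differ from those of \cite{AB}: two prevalences at one instant replace the record of the incidence.

\section{Numerical example}\label{se6}

Take constant rates equal to the mean values used in \cite{AB}, in day$^{-1}$:
\[
\mu_h=3.4\times10^{-5},\quad\gamma=0.14,\quad\mu_v=0.025,\quad\beta_{vh}=0.2102,\quad\beta_{hv}=0.1.
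\]
When $S_h=0.2$ and the prevalence is low, the time constant in \eqref{rho} is about 8 days, whereas $1/\mu_h$ is about 80 years.

Setting the vector equation at equilibrium gives $I_v=\beta_{hv}I_h/(\mu_v+\beta_{hv}I_h)\approx4I_h$, whatever the value of $S_h$. The exact law agrees with this at the endemic equilibrium, where $S_h\approx0.17$. The solution issued from the disease-free equilibrium also lies on the graph. Along it, as $t\to-\infty$, the ratio $\Phi/I_h$ tends to the positive root $P\approx1.02$ of
\[
\beta_{vh}P^2-(\mu_h+\gamma-\mu_v)P-\beta_{hv}=0.
\]
The initial growth rate $\beta_{vh}P-\mu_h-\gamma$ is thus $0.073$ day$^{-1}$, where the equilibrium approximation predicts $0.70$ day$^{-1}$. The fourfold change of $I_v/I_h$ between $S_h=1$ and $S_h\approx0.17$ is the information that Theorem \ref{th5} exploits.

\section{Conclusion}\label{se7}

A single SI vector population can be eliminated exactly for all admissible time-varying rates if and only if the host diagram satisfies the parity condition. The law is causal, attracting, and monotone in the transmission rates. Under \eqref{pos}, the SIR-SI model is a planar SIR model up to an exponentially small transient, and its susceptibles can be bounded from the two prevalences. Several vector populations, serotype-specific vector classes, and the question of which restrictions on the rates allow incubation periods have not been treated.

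\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{le2}}

Arcs that enter $\cU$ come from $\cU$, and arcs with tail in $\cU$ are spontaneous. The classes of $\cU$ therefore obey a closed system, which is the same for both solutions. Hence $x_k\equiv\tilde x_k$ on $\cU$, and arcs with tail in $\cU$ carry the same flux in both.

Let $X$ have the components $X_k=\sigma_k(\tilde x_k-x_k)$, $k\in\cC$, and $X_v=\tilde v-v$. Consider an arc $a:k\to l$ with $k\in\cC$. The functions $p,q$ are nonnegative, nondecreasing and Lipschitz, and $\sigma_k=1$ when $\chi_a=1$. The difference of the two fluxes along $a$ is therefore $\sigma_kF_a$, where
\[
F_a=\alpha_aX_k+\chi_a(\alpha_a'X_v+\alpha_a'')
\]
and $\alpha_a,\alpha_a',\alpha_a''$ are nonnegative locally bounded functions of time. The last one comes from $\tilde\theta_a-\theta_a$. This arc contributes $F_a$ to $-\dot X_k$. If $l\in\cC$, it contributes $-\sigma_l\sigma_kF_a=F_a$ to $-\dot X_l$. By Lemma \ref{le1} no other arc contributes, and demography adds $\mu_hX_k$ to $-\dot X_k$. Finally,
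\[
-\dot X_v=\mu_vX_v+\Big[(1-q(v))\sum_{l\in\cI}b_lp(x_l)-(1-q(\tilde v))\sum_{l\in\cI}\tilde b_lp(\tilde x_l)\Big].
\]
The bracket is a combination, with nonnegative locally bounded coefficients, of $X_v$, of $X_l=x_l-\tilde x_l$ for $l\in\cI\cap\cC$, and of the $b_l-\tilde b_l$. Altogether,
\begin{equation}\label{err}
-\dot X=A(\tau)X+f(\tau),\qquad A\geq0,\quad f\geq0
\end{equation}
entrywise. This is a positive linear system in reversed time, so $X(t)\geq0$ implies $X(s)\geq0$ for $s\leq t$. Then $-\dot X_v\geq\mu_vX_v$ before time $t$, which gives \eqref{back}.\hfill$\blacksquare$

\subsection*{B. Proof of Theorems \ref{th1} and \ref{th2}}

Lemma \ref{le3} shows that $\Phi$ is an elimination law. Its definition uses only past rates, and by uniqueness it inherits every period of the rates. The inequalities $\Phi^-\leq\Phi\leq\Phi^+$ follow from \eqref{mono}.

To prove \eqref{dist}, suppose $v(t)>\Phi^+(t,x(t))$. Let $(x',v')$ be the graph solution for the rates $(\theta^-,b^+)$ with $x'(t)=x(t)$. Lemma \ref{le2}, with the true solution in the role of $(\tilde x,\tilde v)$, gives $x'(s)\preceq x(s)$ and
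\[
d(t)=v(t)-v'(t)\leq m(s,t)\,(v(s)-v'(s)).
\]
By \eqref{mono}, $v'(s)=\Phi^+(s,x'(s))\geq\Phi^+(s,x(s))$, so $v(s)-v'(s)\leq d(s)$. The case $v(t)<\Phi^-(t,x(t))$ is symmetric. Taking both bounds equal to the true rates yields \eqref{attr}.

For \eqref{width} we may assume $\kappa>1$. Let $(x,v)$ be any graph solution for $(\theta^-,b^+)$. Then $(x,v/\kappa)$ solves the extended system with the admissible transmission rates
\[
\tilde\theta_a=\kappa\theta_a^-\geq\theta_a^+,\qquad
\tilde b_l=b_l^+\,\frac{1-v}{\kappa-v}\leq\frac{b_l^+}{\kappa}\leq b_l^-.
\]
Since $v/\kappa$ stays in $[0,1]$, it is a graph solution for these rates. By \eqref{mono}, $\Phi^+/\kappa=\tilde\Phi\leq\Phi^-$ at the points $(t,x(t))$. Every point $(t,x)$ arises in this way.\hfill$\blacksquare$

\subsection*{C. Proof of Theorem \ref{th3}}

An invariant graph forces the host states to move by an orientation-preserving map. We construct rates that reverse the orientation.

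A {\em pulse} of strength $c\geq0$ is the time-one map of \eqref{GEN} in which one rate equals $c$ and all the others, including $\mu_h$, are zero. Explicitly:
\begin{itemize}
\item a pulse on $a:k\to l$ multiplies $x_k$ by $e^{-L}$, where $L=cv^{\chi_a}$, and preserves $x_k+x_l$;
\item a $b_l$-pulse multiplies $1-v$ by $e^{-cx_l}$;
\item a $\mu_v$-pulse multiplies $v$ by $e^{-c}$.
\end{itemize}
The other variables are unchanged. Pulses are orientation-preserving diffeomorphisms of $H\times\mathbb R$, where $H$ is the affine hull of $\Delta$.

\medskip\noindent{\em Step 1: reversing the orientation.} Let $k_0\to\dots\to k_N$ be a walk from $\cS$ to $\cI$ with $N$ even. We choose pulses in reverse chronological order. We start from a point $(x,1/2)$ with all $x_k>0$ and from the tangent vector $(\xi,\omega)=(0,1)$, and transport both by the inverse pulses. Write $r_k=\xi_k/x_k$.

Undoing a pulse that carried an amount $f\in(0,x_l)$ along $a:k\to l$ preserves $v=1/2$ and $\omega=1$. It replaces $x_k,x_l$ by $x_k+f,x_l-f$, and $r_k,r_l$ by
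\begin{equation}\label{undo}
r_k'=r_k+2\chi_aL,\qquad
r_l'=\frac{x_lr_l-fr_k-2\chi_aL(x_k+f)}{x_l-f},\qquad L=\log\Big(1+\frac f{x_k}\Big).
\end{equation}
Say that class $k$ is {\em dominant with sign} $\varsigma=\pm1$ if $\varsigma r_k>3$ and
\begin{equation}\label{dom}
\varsigma(r_k-r_j)>2\Big(1+\frac{x_k}{x_j}\Big)\log\Big(1+\frac{x_j}{x_k}\Big)\quad\text{for all }j\neq k.
\end{equation}
Take as starting point the image of the barycenter of $\Delta$, with $v=1/2$, under a pulse with $L=2$ on an infection arc leaving $k_0$. Undoing this pulse gives $r_{k_0}=4$ and $r_j\leq0$ for $j\neq k_0$. Since $4>4\log2$, class $k_0$ is then dominant with sign $+1$.

Suppose that $k$ is dominant with sign $\varsigma$, and let $a:k\to l$ be the next arc of the walk. Apply \eqref{undo} with $f=x_l-\delta$. As $\delta\to0$,
\[
\delta r_l'\longrightarrow x_l\Big[r_l-r_k-2\chi_a\Big(1+\frac{x_k}{x_l}\Big)\log\Big(1+\frac{x_l}{x_k}\Big)\Big].
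\]
By \eqref{dom}, this limit is nonzero and has sign $-\varsigma$. For $j\neq l$, the new $r_j$ have finite limits and the new $x_j$ have positive limits. So $-\varsigma r_l'$ grows like $1/\delta$, while the right-hand sides of \eqref{dom} for class $l$ are $O(\log(1/\delta))$. For small $\delta$, class $l$ is therefore dominant with sign $-\varsigma$.

After $N$ such steps, $r_{k_N}>3$. Undo finally a $b_{k_N}$-pulse with $cx_{k_N}=\log2$. This leads to a point $(x^0,0)$, with $x^0$ interior to $\Delta$, and to $\omega=2-r_{k_N}\log2<0$.

Let $M$ be the composition of the chosen pulses in chronological order, and let $F(x)$ be the host part of $M(x,0)$. The number $\omega$ is the $(v,v)$ entry of $DM(x^0,0)^{-1}$. Cramer's rule gives $\det DF(x^0)=\omega\det DM(x^0,0)<0$. Choose a closed ball $B$ around $x^0$, interior to $\Delta$, on which $F$ is injective. The Brouwer degree $\deg(F,B,F(x^0))$ is $-1$, and $d_0:=\min_{\partial B}|F-F(x^0)|>0$.

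\medskip\noindent{\em Step 2: choice of the rates.} Precede $M$ by a $\mu_v$-pulse so strong that the host part of the composed map is within $d_0/4$ of $F(x)$ on $B\times[0,1]$. Realize all these pulses successively in a time interval $[0,\tau]$ with $\tau<T$, add $1$ to every rate, and continue the rates $T$-periodically. After rescaling time by $\tau$, the added terms and the demographic terms are $O(\tau)$. The time-$\tau$ map therefore converges uniformly on $\Delta\times[0,1]$ to the composition of the pulses as $\tau\to0$.

Fix $\tau$ small. The time-$\tau$ map depends continuously on the rates in $L^1$, so we may also mollify them. We obtain smooth positive periodic rates such that every solution starting at time $0$ from $(x,v)\in B\times[0,1]$ has, at time $\tau$, a host state within $d_0/3$ of $F(x)$.

\medskip\noindent{\em Step 3: proof of (a).} Suppose that $\Psi$ is an elimination law for these rates. Let $G_t(x)$ be the host state at time $t$ of the solution starting from $(x,\Psi(0,x))$. If $G_t(x)=G_t(x')$, the two solutions coincide at time $t$, so $x=x'$. Thus each $G_t$ is injective, and $\deg(G_t,B,G_t(x^0))$ keeps its initial value $1$. On the other hand, $G_\tau-G_\tau(x^0)$ is within $2d_0/3$ of $F-F(x^0)$ on $B$. The degree at time $\tau$ is therefore $-1$, a contradiction.

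\medskip\noindent{\em Step 4: proof of (b).} Define pulses for \eqref{SEI} in the same way. A strong $\beta_{hv}$-pulse followed by a strong $\eta$-pulse leaves the hosts unchanged and brings $(w,v)$ arbitrarily close to $(1,1)$, uniformly when $I_h$ is bounded below. By the argument of Steps 2 and 3, it suffices to find pulses whose host map from $(w,v)=(1,1)$ has negative Jacobian at $S_h=I_h=1/3$.

Let $r_S,r_I,r_w,r_v$ be the differentials of $\log S_h,\log I_h,\log w,\log v$ with respect to the initial host state. A first $\mu_v$-pulse gives $w=v=\varepsilon^4$ and $(r_S,r_I,r_w,r_v)=(s,u,0,0)$, where $s,u$ are independent linear forms. We use four operations. Their effects follow by differentiating the pulse formulas, and are given up to $O(\varepsilon)$.
\begin{itemize}
\item[(i)] A $\beta_{hv}$-pulse that multiplies $w\leq\varepsilon^2$ by $1/\varepsilon$ replaces $r_w$ by $r_I$.
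\item[(ii)] A $\gamma$-pulse that lowers $I_h$ to $\varepsilon^2$, followed by a $\beta_{vh}$-pulse with $L=\varepsilon$, replaces $r_I$ by $r_S+r_v$.
\item[(iii)] An $\eta$-pulse that changes $v\leq\varepsilon w$ into $(v+w)/2$ replaces $r_v$ by $r_w$.
\item[(iv)] A $\beta_{vh}$-pulse with $L=2$ replaces $r_S$ by $r_S-2r_v$ and keeps $r_I$ bounded.
\end{itemize}
The sequence (i), (ii), (iii) leads to $(s,s,u,u)$. Repeating it leads to $(s,s+u,s,s)$. The sequence (i), (iv), (iii) then gives $r_S=-s$ and $r_v=s+u$. A last operation (ii) gives $(r_S,r_I)=(-s,u)$. The Jacobian is therefore negative for small $\varepsilon$.\hfill$\blacksquare$

\subsection*{D. Proof of Lemma \ref{le4}}

If $I\leq0$, the solution of the extended system through $(S,I,0)$ has $v\equiv0$, and its component $I$ keeps its sign. Thus $\Phi(t,S,I)=0$ for $I\leq0$. It also follows that {\em a graph solution with $I\geq0$ at one time has $I\geq0$ at all times}.

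Let $(S,I,v)$ be such a solution and let $0<\lambda<1$. Then $(S,\lambda I,\lambda v)$ solves the extended system with the nonpositive terms $-(1-\lambda)\beta_{vh}p(S)v$ and $-\lambda(1-\lambda)\beta_{hv}Iv$ added to its first and third equations. Compare it, in the role of $(\tilde x,\tilde v)$, with the unperturbed solution $(S',I',v')$ that has the same value at time $t$. The added terms only increase $f$ in \eqref{err}, so $v'\leq\lambda v\leq1$ before time $t$. If $v'(t)$ exceeded $\Phi(t,S(t),\lambda I(t))$, then \eqref{back} would force $v'(s)\to+\infty$ as $s\to-\infty$. Hence $\lambda\Phi(t,S,I)\leq\Phi(t,S,\lambda I)$, and $\Phi/I$ is nonincreasing.

From now on, constants are positive and depend only on the quantities listed in the lemma. Since $0\leq v\leq1$, there is a constant $h$ such that a graph solution with host state in $Q$ at time $t$ satisfies $s_0/2\leq S\leq2$ and $0\leq I\leq2$ on $[t-3h,t]$. On that interval
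\[
\tfrac{d}{d\tau}(1-v)\geq\mu_v-(\mu_v+2\bmax)(1-v),
\]
so $1-v$ is bounded below by a constant on $[t-2h,t]$. There, $(I,v)$ is a nonnegative solution of a linear system with bounded coefficients, whose off-diagonal entries $\beta_{vh}S$ and $\beta_{hv}(1-v)$ are bounded below. On $[t-h,t]$, the component $v$ thus lies between two constant multiples of $(I+v)(t-2h)$. In particular $v(\tau)\geq c_1v(t)$ on $[t-h,t]$ for a constant $c_1$.

For two such solutions, $X=(\tilde S-S,\ I-\tilde I,\ \tilde v-v)$ satisfies $-\dot X=AX$ on $[t-h,t]$, where
\[
A=\begin{pmatrix}
\mu_h+\beta_{vh}v&0&\beta_{vh}\tilde S\\
\beta_{vh}v&\mu_h+\gamma&\beta_{vh}\tilde S\\
0&\beta_{hv}(1-v)&\mu_v+\beta_{hv}\tilde I
\end{pmatrix}\geq0.
\]
Write $X(t-h)=EX(t)$ with $E$ the transition matrix. Its entries lie in $[0,c_2]$ for a constant $c_2$. All terms of its Peano--Baker series are nonnegative. Those of order at most two show that, for a constant $c_3$, the entries of the second and third columns are at least $c_3$, and those of the first column are at least $c_3v(t)$. Put $K=c_2/c_3$.

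By \eqref{mono}, the three components of $X(t-h)$ cannot all be positive. This has three consequences at time $t$.
\begin{itemize}
\item One has $X_3\leq K(|X_1|+|X_2|)$. Exchanging the two solutions gives the Lipschitz bound.
\item If $X_1=0\leq X_2$, then $X_3\leq0$ by \eqref{mono}, and $X_2\leq K|X_3|$. This is \eqref{slopeI}, and it shows that $\Phi>0$ when $I>0$.
\item If $X_2=0\leq X_1$, then $X_3\leq0$ and $vX_1\leq K(v-\tilde v)$. Since $\log(v/\tilde v)\geq(v-\tilde v)/v$, this gives \eqref{slopeS}.\hfill$\blacksquare$
\end{itemize}

\subsection*{E. Proof of Theorem \ref{th4}}

Put $g=\mu_h+\gamma$. For $T\geq1$, let $(S^T,I^T,v^T)$ be the graph solution with host state $(S_h(T),I_h(T))$ at time $T$. By Appendix D, $I^T\geq0$. Choose $\varsigma=\pm1$ such that $\varsigma(I_v-v^T)(T)\geq0$. By Lemma \ref{le2}, the errors
\[
e_S=\varsigma(S_h-S^T),\qquad e_h=\varsigma(I^T-I_h),\qquad e_v=\varsigma(I_v-v^T)
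\]
are nonnegative on $[0,T]$. Subtracting the equations gives, on that interval,
\begin{subequations}
\begin{align}
\dot e_h&=-ge_h-\beta_{vh}\big[S_he_v+v^T\varsigma(S_h-p(S^T))\big]\leq-ge_h-\beta_{vh}S_he_v,\label{eh}\\
\dot e_v&=-\mu_ve_v-\beta_{hv}\big[(1-I_v)e_h+I^Te_v\big]\leq-\mu_ve_v-\beta_{hv}(1-I_v)e_h,\label{ev}\\
\dot e_h-\dot e_S&=-\mu_h(e_h-e_S)-\gamma e_h.\label{er}
\end{align}
\end{subequations}
Since $e_h-e_S$ vanishes at $T$, equation \eqref{er} gives $e_S\leq e_h$ on $[0,T]$. By \eqref{ev}, $e_v(t)\leq e^{-\mu_vt}$.

Let $1\leq t\leq T$. From $\frac{d}{dt}(1-I_v)\geq\mu_v-(\mu_v+\bmax)(1-I_v)$ we get
\[
1-I_v(t-1+\tau)\geq\mu_v\tau e^{-(\mu_v+\bmax)},\qquad0\leq\tau\leq1.
\]
The function $e_h$ is nonincreasing by \eqref{eh}. Integrating \eqref{ev} therefore gives
\[
e_v(t-1)\geq\bmin\,e_h(t)\int_{t-1}^t(1-I_v)\,d\tau\geq e_h(t)/C.
\]
Hence $e_h(t)\leq Ce^{-\mu_v(t-1)}$. In particular $e_h(1)\leq C$, and \eqref{eh} gives $e_h(t)\leq Ce^{-g(t-1)}$.

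Consider next the linear Lyapunov function $V=I_ve_h+I_he_v$, whose weights are the prevalences. When it is differentiated using \eqref{SII}, \eqref{eh} and \eqref{ev}, the transmission terms cancel:
\[
\dot V\leq-(g+\mu_v)V.
\]
Since $V(1)\leq C+1$, we obtain
\begin{equation}\label{V}
V(t)\leq(C+1)e^{-(g+\mu_v)(t-1)},\qquad1\leq t\leq T.
\end{equation}

If $I_h(0)+I_v(0)>0$, both prevalences are positive for $t>0$. At $t=T$ one has $V=I_h|I_v-\Phi(T,S_h,I_h)|$, so \eqref{V} gives the second inequality in \eqref{rel}. The inequality in \eqref{rho} follows from
\[
\frac{d}{dt}\log\rho=-\beta_{vh}S_h\frac{I_v}{I_h}-\beta_{hv}(1-I_v)\frac{I_h}{I_v}
\leq-2\sqrt{\beta_{vh}\beta_{hv}S_h(1-I_v)}.
\]

The points $(S^T,I^T,v^T)(1)$ are bounded, so they converge along some sequence $T\to\infty$. By continuity of $\Phi$, the limit defines a graph solution $(\hat S,\hat I,\hat v)$, with $\hat I\geq0$. The estimates above do not depend on $T$ and pass to the limit. This proves \eqref{track} and the first inequality in \eqref{rel}.

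It remains to see that $(\hat S,\hat I)$ enters the forward invariant set $D$. If $I_h(0)=I_v(0)=0$, the given solution is itself the graph solution, and it lies in $D$ for $t>0$. Otherwise $R_h(t)\geq R_h(1)e^{-\mu_h(t-1)}$ with $R_h(1)>0$, and $\liminf S_h\geq\mu_h/(\mu_h+\bmax)$. The host errors are $O(e^{-gt})$ with $g>\mu_h$, so $\hat S>0$ and $\hat S+\hat I<1$ for large $t$.\hfill$\blacksquare$

\end{document}
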